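# On the Size of Maximally Permissive Supervisors for Similarity Control of Countable Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhu, van Glabbeek, Takai, Zhang and Tan showed that every solvable similarity control problem, finite or not, has a maximally permissive supervisor (arXiv:2407.08068). This paper asks how many states such a supervisor needs when the plant and specification are countable. If the specification is image-finite and has finitely many initial states, the least number is either countable or $2^{\aleph_0}$. Without image-finiteness, every uncountable cofinality of an analytic preorder on the Cantor space occurs, for one fixed plant. As an application, we obtain two problems presented by finite transducers. One needs exactly $\aleph_1$ states. For the other, the existence of a countable maximally permissive supervisor is independent of ZFC, provided ZFC is consistent.

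## I. Introduction

A discrete event system changes its state through the occurrence of events, only some of which can be prevented. In the supervisory control theory of Ramadge and Wonham [14], a supervisor disables preventable events of a plant in order to meet a specification. For nondeterministic systems, meeting the specification is often expressed by simulation, which leads to the similarity control problem.

Kushi and Takai [11] characterized the solvability of this problem, and Takai [17] gave a powerset construction of a maximally permissive supervisor. This line of work has been extended to partial observation [12] and to required events [19]. Wang et al. [18] found that Takai's construction can fail when the specification is not image-finite, and repaired it for arbitrary automata. They left the representation of the resulting supervisor by finite means, such as words and rational rewriting rules, for future work.

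For countably infinite automata, the state set in [18] is in general of size $\mathfrak c=2^{\aleph_0}$, whereas there are only countably many words. Hence a question arises before any representation is chosen: *what is the least number $\mu(G,R)$ of states of a maximally permissive supervisor for a countable plant $G$ and a countable specification $R$?*

Our contribution is to show that the answer also depends on image-finiteness. For solvable problems we prove the following.

1. If $R$ is image-finite and has finitely many initial states, then $\mu(G,R)$ is countable or equal to $\mathfrak c$ (Theorem 1). The second case occurs with a three-state specification.
2. There is one plant for which every uncountable cofinality of an analytic preorder on $\{0,1\}^{\mathbb N}$ equals $\mu(G,R)$ for some countable $R$ with a single initial state (Theorem 2).
3. For automata presented by finite transducers, $\mu(G,R)$ can be exactly $\aleph_1$. For another such pair, ZFC (if consistent) does not decide whether $\mu(G,R)$ is countable. For computable automata, verifying maximal permissiveness is $\Pi^1_2$-complete (Corollaries 2–4).

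The closest results we know are those of Finkel [5], who gave a one-counter Büchi automaton such that the cardinality of the complement of its $\omega$-language depends on the model of ZFC. That cardinality is always countable, $\aleph_1$ or $\mathfrak c$. Our automata have no acceptance conditions, the cardinal is a minimum over all solutions, and it can consistently take uncountably many values.

Several ingredients come from earlier work. The proof of Theorem 1 combines the Hennessy–Milner argument [7] with the selection of maximal successors used to minimize finite systems up to simulation equivalence [3], [4]. Coding analytic relations by the branches of trees is standard, and is used for comparisons between trees or processes in [13], [16]. It is also known that having countably many classes is not an absolute property of analytic equivalence relations (see, e.g., [6]). The new step is to turn the cofinality of an arbitrary analytic preorder into a number of states.

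Section II fixes notation and Section III gives two examples. Sections IV and V prove the two theorems, Section VI treats finitely presented systems, and Section VII concludes.

## II. Preliminaries

An automaton $G=(X,\Sigma,\longrightarrow,X_0)$ consists of a set $X$ of states, a finite set $\Sigma$ of events, transitions ${\longrightarrow}\subseteq X\times\Sigma\times X$, and a nonempty set $X_0\subseteq X$ of initial states. The set $\Sigma$ is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. A state *performs* $s\in\Sigma^*$ if a path labeled $s$ starts from it.

An automaton is *image-finite* if each state has finitely many $\sigma$-successors for each $\sigma$. It is *finitely branching* if, in addition, it has finitely many initial states. Its *restriction* to a set of states keeps the transitions and initial states inside that set.

**Convention:** We work in ZFC, and "countable" includes "finite". The plant $G=(X,\Sigma,\longrightarrow,X_0)$ and the specification $R=(Z,\Sigma,\longrightarrow,Z_0)$ are always countable. A supervisor $S=(Y,\Sigma,\longrightarrow,Y_0)$ may have any cardinality.

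**Definition 1.** The supervised plant $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$, with $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor $S$ is *admissible* if every reachable $(y,x)$ enables all the uncontrollable events that $x$ enables.

**Definition 2.** A relation $\Phi$ between the states of two automata has the *transfer property* for $\sigma$ if, whenever $(p,q)\in\Phi$ and $p\xrightarrow{\sigma}p'$, there is $q\xrightarrow{\sigma}q'$ with $(p',q')\in\Phi$. The greatest relation with this property for all events is written $\preceq$, and $p\simeq q$ means $p\preceq q\preceq p$. We write $P\sqsubseteq Q$ if each initial state $p$ of $P$ satisfies $p\preceq q$ for some initial state $q$ of $Q$.

Let $SP(G,R)$ be the set of admissible $S$ with $S\|G\sqsubseteq R$. Let $MSP(G,R)$ be the set of those $S\in SP(G,R)$ with $S'\|G\sqsubseteq S\|G$ for all $S'\in SP(G,R)$. The problem is *solvable* if $SP(G,R)\neq\emptyset$, and in that case we put
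$$\mu(G,R)=\min\{|Y| : S\in MSP(G,R)\}.$$

The following fact is immediate from the definitions and will be used without mention.

**Observation 1.** We have $p\preceq(y,x)$ iff $p\preceq y$ and $p\preceq x$. Hence $S'\|G\sqsubseteq S\|G$ iff $S'\|G\sqsubseteq S$.

Let $W^\uparrow\subseteq X\times Z$ be the greatest relation with the transfer property for all uncontrollable events. By [11], the problem is solvable iff $W^\uparrow$ relates each $x_0\in X_0$ to some $z_0\in Z_0$. We use a variant of the supervisor in [18, Corollary 3], with successor sets as in [12].

**Definition 3.** For a solvable problem, $\mathcal U=(A,\Sigma,\longrightarrow,A_0)$ is given by $A=\wp(W^\uparrow)$ and the following clauses.

(3-a) $W\in A_0$ iff for each $x_0\in X_0$ there is $z_0\in Z_0$ with $(x_0,z_0)\in W$.

(3-b) $W\xrightarrow{\sigma}W'$ iff, for all $(x,z)\in W$ and $x\xrightarrow{\sigma}x'$, there is $z\xrightarrow{\sigma}z'$ with $(x',z')\in W'$.

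The set of $\sigma$-successors of $W$ is denoted by $M(W,\sigma)$.

The next proposition is essentially contained in [17], [18]. We include its short proof.

**Proposition 1.** Let the problem be solvable. Every restriction of $\mathcal U$ that contains the state $W^\uparrow$ belongs to $SP(G,R)$. Moreover, $\mathcal U\in MSP(G,R)$.

*Proof:* We have $W^\uparrow\in A_0$, and $W\xrightarrow{\sigma}W^\uparrow$ for all $W\in A$ and $\sigma\in\Sigma_{uc}$. Thus such a restriction is admissible. The pairs $((W,x),z)$ with $(x,z)\in W$ witness that the supervised plant is simulated by $R$.

Let $S\in SP(G,R)$ and put $W_y=\{(x,z):(y,x)\text{ is reachable and }(y,x)\preceq z\}$. By admissibility, $\bigcup_yW_y$ has the transfer property for uncontrollable events, so each $W_y$ belongs to $A$. Further, $y\in Y_0$ implies $W_y\in A_0$, and $y\xrightarrow{\sigma}y'$ implies $W_y\xrightarrow{\sigma}W_{y'}$. Hence $S\sqsubseteq\mathcal U$. ∎

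Thus $\mu(G,R)\leqslant\mathfrak c$. If the *plant* is finitely branching, then $\mu(G,R)$ is countable. Indeed, the pairs $(V,W)$ with $W$ a finite subset of $V$ then show that $\mathcal U$ is simulated by its restriction to the finite sets and $W^\uparrow$.

## III. Two Examples

The plants in this section are image-finite but have infinitely many initial states. In both examples, $u$ is the only uncontrollable event, $x_\bot$ is a deadlock, and all other states of $G$ and $R$ are initial. The states $x_*$ and $z_*$ have a loop for each controllable event and no other transitions.

**Example 1.** Let $\Sigma_c=\{a,b_0,b_1\}$. Besides $x_*$ and $x_\bot$, the plant has states $x_i$ ($i\in\mathbb N$), with
$$x_{i+1}\xrightarrow{a}x_i,\qquad x_0\xrightarrow{b_0}x_\bot,\qquad x_0\xrightarrow{b_1}x_\bot,\qquad x_i\xrightarrow{u}x_\bot .$$
The specification has three states $z_*,z_0,z_1$, where $z_j$ has loops labeled $a$, $b_j$ and $u$. We show that $\mu(G,R)=\mathfrak c$.

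For $f\in\{0,1\}^{\mathbb N}$, let $S_f$ have states $\mathbb N$, initial state $0$, transitions $i\xrightarrow{a}i+1$, and loops labeled $b_{f(i)}$ and $u$ at $i$. Then $(0,x_i)\preceq z_{f(i)}$ and $(0,x_*)\preceq z_*$, so $S_f\in SP(G,R)$.

Let $S\in MSP(G,R)$ and $y\in Y_0$. Since $(y,x_i)$ enables $u$, it is simulated by $z_0$ or $z_1$. Hence $y$ does not perform both $a^ib_0$ and $a^ib_1$. On the other hand, the state $(0,x_*)$ of $S_f\|G$ is simulated by some $y_f\in Y_0$, which must perform $a^ib_{f(i)}$ for every $i$. So the states $y_f$ are pairwise distinct.

The dominating number $\mathfrak d$ is the least size of a set $D\subseteq\mathbb N^{\mathbb N}$ such that every $f\in\mathbb N^{\mathbb N}$ is pointwise below a member of $D$. It is uncountable, and $\mathfrak d<\mathfrak c$ is consistent with ZFC [2].

**Example 2.** Let $\Sigma_c=\{a,b\}$. Besides the loops at $x_*$, the plant has transitions
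$$x_{i+1}\xrightarrow{a}x_i,\qquad x_0\xrightarrow{b}x_0,\qquad x_i\xrightarrow{u}x_\bot\qquad(i\in\mathbb N).$$
Besides $z_*$, the specification has states $z_n$ ($n\in\mathbb N$), with loops labeled $a$ and $u$ and transitions $z_{n+1}\xrightarrow{b}z_n$. We show that $\mu(G,R)=\mathfrak d$.

For $f\in\mathbb N^{\mathbb N}$, let the states of $S_f$ be the words having no prefix of the form $a^ib^{f(i)+1}$. Its initial state is $\varepsilon$, and $s\xrightarrow{\sigma}s\sigma$ whenever both words are states. It always enables $u$, and $(\varepsilon,x_i)\preceq z_{f(i)}$ and $(\varepsilon,x_*)\preceq z_*$. So $S_f\in SP(G,R)$.

Let $S\in SP(G,R)$ and $y\in Y_0$. Since $(y,x_i)$ enables $u$, it is simulated by some $z_{f_y(i)}$. Thus $y$ performs no word $a^ib^{f_y(i)+1}$. As $S_f$ is deterministic, its initial state simulates $y$ whenever $f\geqslant f_y$. Hence the disjoint union of the $S_f$ over a dominating family is maximally permissive, and $\mu(G,R)\leqslant\mathfrak d$.

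Conversely, let $S\in MSP(G,R)$. For each $f$, some $y\in Y_0$ simulates the state $(\varepsilon,x_*)$ of $S_f\|G$. This $y$ performs all the words $a^ib^{f(i)}$, so $f\leqslant f_y$. Therefore $|Y_0|\geqslant\mathfrak d$.

## IV. Finitely Branching Specifications

This section shows that finitely branching specifications admit no value strictly between $\aleph_0$ and $\mathfrak c$. Throughout it, $R$ is finitely branching and the problem is solvable.

The powerset of a countable set is given the product topology, which is compact and metrizable. Since $R$ is finitely branching, each individual requirement in (3-a) and (3-b) depends on finitely many coordinates. Hence $A_0$ is closed in $A$, and each relation $\xrightarrow{\sigma}$ is closed in $A\times A$.

Let $\mathcal F$ be the least set that contains every finite subset of $\Sigma\times\mathcal F$ as an element. It is countable. We regard its members as finite trees, with $\tau\xrightarrow{\sigma}\tau'$ iff $(\sigma,\tau')\in\tau$. For a state $p$ of any automaton, put $Th(p)=\{\tau\in\mathcal F:\tau\preceq p\}$. This set contains $\emptyset$ and is closed under finite unions.

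**Lemma 1.** For each $\tau\in\mathcal F$, the set $C_\tau=\{W\in A:\tau\preceq W\}$ is closed. For any state $p$ and any $W\in A$, we have $p\preceq W$ iff $Th(p)\subseteq Th(W)$.

*Proof:* The set $C_\tau$ is the intersection, over $(\sigma,\tau')\in\tau$, of the sets $\{W:M(W,\sigma)\cap C_{\tau'}\neq\emptyset\}$. By induction on $\tau$, each of these is a projection of a compact set, and hence is closed.

In the second assertion, only the implication from right to left needs a proof. Let $Th(p)\subseteq Th(W)$ and $p\xrightarrow{\sigma}p'$. For $\tau\in Th(p')$ we have $\{(\sigma,\tau)\}\in Th(p)$, so the closed set $M(W,\sigma)\cap C_\tau$ is nonempty. Since $C_{\tau\cup\tau'}=C_\tau\cap C_{\tau'}$, these sets have the finite intersection property. By compactness, some $W'\in M(W,\sigma)$ satisfies $Th(p')\subseteq Th(W')$. Thus inclusion of the sets $Th$ has the transfer property, as desired. ∎

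**Lemma 2.** For each closed $K\subseteq A$ and each $x\in X$, there is a set $Rep(K,x)\subseteq K$ with the following properties.

(a) For each $V\in K$, there is $W\in Rep(K,x)$ with $(V,x)\preceq(W,x)$.

(b) If $W\in Rep(K,x)$, $V\in K$ and $(W,x)\preceq(V,x)$, then $(W,x)\simeq(V,x)$.

(c) For distinct $W,W'\in Rep(K,x)$, we have $(W,x)\not\simeq(W',x)$.

(d) $Rep(K,x)$ is countable or has size $\mathfrak c$.

*Proof:* By Observation 1 and Lemma 1, $Th(W,x)=Th(W)\cap Th(x)$ and
$$(V,x)\preceq(W,x)\quad\text{iff}\quad Th(V,x)\subseteq Th(W,x).\tag{1}$$
Put $H=\{I\subseteq\mathcal F:I\subseteq Th(W,x)\text{ for some }W\in K\}$. It is the projection of the closed set
$$\{(I,W):W\in K,\ I\subseteq Th(x),\ W\in C_\tau\text{ for all }\tau\in I\},$$
so it is compact. Therefore $H$ contains the union of each nonempty chain in it. By Zorn's lemma, each member of $H$ is included in a maximal one.

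Every maximal member of $H$ has the form $Th(W,x)$ with $W\in K$. Choose one such $W$ for each maximal member, and let $Rep(K,x)$ consist of the chosen sets. Then (a)–(c) follow from (1).

Since $H$ is closed under subsets, $I\in H$ is maximal iff, for every $\tau\in\mathcal F$, either $\tau\in I$ or $I\cup\{\tau\}\notin H$. For each $\tau$ this is an open condition on $I$, so the maximal members form a Borel set. A Borel subset of a compact metrizable space is countable or has size $\mathfrak c$ [10, Theorem 13.6]. This gives (d). ∎

**Theorem 1.** Let $G$ be a countable plant and $R$ a countable, finitely branching specification with $SP(G,R)\neq\emptyset$. Then either $\mu(G,R)\leqslant\aleph_0$ or $\mu(G,R)=\mathfrak c$.

*Proof:* Let $E$ be the least subset of $A\times X$ such that

(E1) $Rep(A_0,x)\times\{x\}\subseteq E$ for each $x\in X_0$;

(E2) $Rep(M(W,\sigma),x')\times\{x'\}\subseteq E$ whenever $(W,x)\in E$ and $x\xrightarrow{\sigma}x'$.

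Let $\mathcal U_E$ be the restriction of $\mathcal U$ to $W^\uparrow$ and the first components of members of $E$.

**Claim 1.** $\mathcal U_E\in MSP(G,R)$.

By Proposition 1, it suffices to show $\mathcal U\|G\sqsubseteq\mathcal U_E$. Put
$$\Psi=\{((V,x),W):(W,x)\in E\text{ and }(V,x)\preceq W\text{ in }\mathcal U\}.$$
By (E1) and Lemma 2(a), $\Psi$ relates each initial state to an initial state. Let $((V,x),W)\in\Psi$ and $(V,x)\xrightarrow{\sigma}(V',x')$. Then $(V',x')\preceq(W_1,x')$ for some $W_1\in M(W,\sigma)$. By Lemma 2(a), $(W_1,x')\preceq(W',x')$ for some $W'\in Rep(M(W,\sigma),x')$. By (E2), $W\xrightarrow{\sigma}W'$ is a transition of $\mathcal U_E$ and $((V',x'),W')\in\Psi$. This proves Claim 1.

**Claim 2.** If $S\in MSP(G,R)$ and $(W,x)\in E$, then $(y,x)\simeq(W,x)$ for some $y\in Y$.

We use induction on the generation of $E$. Let $x\in X_0$ and $W\in Rep(A_0,x)$. Since $S$ and $\mathcal U$ are both maximally permissive, there are $y\in Y_0$ and $V\in A_0$ with $(W,x)\preceq(y,x)\preceq(V,x)$. By Lemma 2(b), these three states are equivalent.

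Next let $(y,x)\simeq(W,x)$, $x\xrightarrow{\sigma}x'$ and $W'\in Rep(M(W,\sigma),x')$. From $(W,x)\preceq y$ we obtain $y\xrightarrow{\sigma}y'$ with $(W',x')\preceq(y',x')$. From $(y,x)\preceq W$ we then obtain $V\in M(W,\sigma)$ with $(y',x')\preceq(V,x')$. Lemma 2(b) gives $(y',x')\simeq(W',x')$, which proves Claim 2.

We return to the theorem. If all the sets $Rep$ used in (E1) and (E2) are countable, then so is $E$, and Claim 1 gives $\mu(G,R)\leqslant\aleph_0$. Otherwise, one of them has size $\mathfrak c$ by Lemma 2(d). By Claim 2 and Lemma 2(c), it injects into the state set of every maximally permissive supervisor. Hence $\mu(G,R)=\mathfrak c$. ∎

By Example 2, the finiteness of $Z_0$ cannot be omitted from Theorem 1. The next section shows that image-finiteness cannot be omitted either.

## V. Specifications That Are Not Image-Finite

Put $\Omega=\{0,1\}^{\mathbb N}$. For a finite or infinite word $c$, we write $|c|\in\mathbb N\cup\{\infty\}$ for its length, $c[n]$ for its prefix of length $n$, and $c(n)$ for its letter at position $n$, counting from $0$.

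**Definition 4.** A preorder $\unlhd$ on $\Omega$ is *analytic* if there is a set $T$ of triples of finite words such that
$$\alpha\unlhd\beta\quad\text{iff}\quad\exists\eta\in\mathbb N^{\mathbb N}\ \forall n\ \big((\alpha[n],\beta[n],\eta[n])\in T\big).$$
Such an $\eta$ is called a *witness* for $\alpha\unlhd\beta$. A set $D\subseteq\Omega$ is *cofinal* if each $\alpha\in\Omega$ satisfies $\alpha\unlhd\delta$ for some $\delta\in D$. The *cofinality* $\mathrm{cf}(\unlhd)$ is the least size of a cofinal set.

This agrees with the usual notion of an analytic relation, and includes all Borel preorders [10]. For the rest of this section, fix $\unlhd$ and $T$. Let $\Sigma_c=\{0,1,\#\}$ and $\Sigma_{uc}=\{u\}$.

**Definition 5.** A *configuration* is a tuple
$$q=(r,t,c_0,w_0,c_1,\dots,w_{k-1},c_k)$$
with $r,t,k\in\mathbb N$ and $k\leqslant r$, which satisfies the following.

(5-a) $c_0,\dots,c_k$ are binary words of length at least $t$, and $c_0,\dots,c_{k-1}$ are finite.

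(5-b) For each $i<k$, we have $w_i\in\{0,\dots,|c_i|\}^t$ and $(c_i[t],c_{i+1}[t],w_i)\in T$.

We call $r$ the *rank*, $t$ the *clock*, $k$ the *height* and $c_k$ the *top* of $q$. The configuration is *finite* or *infinite* according as its top is.

For $\sigma\in\Sigma_c$, we put $q\xrightarrow{\sigma}q'$ iff the clock of $q'$ is $0$ when $\sigma=\#$ and $t+1$ otherwise, and one of the following holds. Primes refer to the components of $q'$.

(jump) $r'<r$.

(restart) $\sigma=\#$, $r'=r$, $k'=k$, and $|c_i'|\geqslant|c_i|$ for all $i\leqslant k$.

(step) $\sigma\in\{0,1\}$, $r'=r$, $k'=k$, each $c_i$ is a prefix of $c_i'$, each $w_i$ is a prefix of $w_i'$, and $c_0'(t)=\sigma$.

Intuitively, a configuration outputs the word $c_0$ while verifying a chain $c_0\unlhd c_1\unlhd\dots\unlhd c_k$, whose members are fixed gradually. By (5-b), a witness letter $n$ may be used only after $n$ letters of the lower word have been fixed. A restart begins a new chain but cannot shorten the fixed parts. A jump is unconstrained, but a run can contain only finitely many jumps.

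**Definition 6.** In the following, $m$ and $r$ range over $\mathbb N$.

(6-a) The plant $G^*$ has initial state $x_0$, further states $x_1,g_m,e_m$, and transitions
$$x_0\xrightarrow{\#}x_1\xrightarrow{\#}g_m,\qquad g_m\xrightarrow{\sigma}g_m\ \ (\sigma\in\Sigma_c),\qquad g_m\xrightarrow{u}e_m,\qquad e_{m+1}\xrightarrow{u}e_m .$$

(6-b) The specification $R_T$ has initial state $z$, further states $z_r,e_m$, and all finite configurations as states. Its transitions are those of Definition 5 together with:

- $z\xrightarrow{\#}z_r$;
- $z_r\xrightarrow{\#}q$ if $q$ has clock $0$ and rank at most $r$;
- $q\xrightarrow{u}e_m$ if the top of $q$ has length $m$;
- $e_{m+1}\xrightarrow{u}e_m$.

(6-c) For $D\subseteq\Omega$, the supervisor $S_D$ has initial state $o$, further states $o_r$, and all configurations with top in $D$ as states. Its transitions are those of Definition 5 together with:

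- $o\xrightarrow{\#}o_r$;
- $o_r\xrightarrow{\#}q$ if $q$ has clock $0$ and rank at most $r$;
- $q\xrightarrow{u}q$ for each configuration $q$.

The plant $G^*$ does not depend on $T$, the specification $R_T$ is countable, and $S_D$ has at most $|D|+\aleph_0$ states.

The states $g_m$ will force the specification to use arbitrarily long tops, so that in the limit some infinite word is fixed in advance. A supervisor can replace this word by a larger member of $D$, at the price of one more unit of rank. We now make this precise.

**Lemma 3.** $S_D\in SP(G^*,R_T)$ for every $D\subseteq\Omega$.

*Proof:* A reachable state of $S_D\|G^*$ other than $(o,x_0)$ and the $(o_r,x_1)$ has a configuration as its first component. Configurations enable $u$, while $x_0$ and $x_1$ do not. So $S_D$ is admissible.

For an infinite configuration $q$ with clock $t$, and for $\ell\geqslant t$, let $q\langle\ell\rangle$ be obtained by cutting its top to length $\ell$. This is a finite configuration. Moreover, for $\sigma\in\Sigma_c$, if $q\xrightarrow{\sigma}q'$ in $S_D$, then $q\langle\ell\rangle\xrightarrow{\sigma}q'\langle\ell+1\rangle$ by the same clause of Definition 5. Hence the relation consisting of the pairs
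$$((o,x_0),z),\qquad((o_r,x_1),z_r),\qquad((q,g_m),q\langle\ell\rangle)\ \text{ for }\ell\geqslant\max(m,t),\qquad((q,e_m),e_\ell)\ \text{ for }\ell\geqslant m$$
has the transfer property, as desired. ∎

Call a sequence $\mathbf q=(q_m)_{m\in\mathbb N}$ of finite configurations *regular* if its members have the same clock, their ranks are bounded, and the top of $q_m$ has length at least $m$.

**Lemma 4.** There is a map $\lambda$ from regular sequences to infinite configurations with the following properties.

(a) $\lambda(\mathbf q)$ has the same clock as the $q_m$. If all $q_m$ have rank at most $r$, then $\lambda(\mathbf q)$ has rank at most $r^2+r$.

(b) If $\mathbf q,\mathbf q'$ are regular, $\sigma\in\Sigma_c$, and $q_m\xrightarrow{\sigma}q'_m$ for all $m$, then $\lambda(\mathbf q)\xrightarrow{\sigma}\lambda(\mathbf q')$.

*Proof:* Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all" will refer. A sequence with finitely many values takes one value for almost all indices. So almost all $q_m$ have the same rank $r$ and the same height $k$. Denote their words by $c_{i,m}$ and $w_{i,m}$, and their clock by $t$.

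For $i\leqslant k$, the finite words that are prefixes of $c_{i,m}$ for almost all $m$ form a prefix-closed chain. They are thus the finite prefixes of a unique word $c_i$. As there are finitely many binary words of each length,
$$|c_i|\geqslant n\quad\text{iff}\quad|c_{i,m}|\geqslant n\text{ for almost all }m.\tag{2}$$
In particular, $c_k$ is infinite. Let $j$ be the least index for which $c_j$ is infinite. For $i<j$, we have $c_{i,m}=c_i$ for almost all $m$. By (5-b), the corresponding $w_{i,m}$ lie in the finite set $\{0,\dots,|c_i|\}^t$, so almost all of them equal one word $w_i$. Put
$$\lambda(\mathbf q)=(r^2+j,\ t,\ c_0,w_0,\dots,w_{j-1},c_j).$$
For almost all $m$, we have $c_i[t]=c_{i,m}[t]$ for all $i\leqslant j$. Hence $\lambda(\mathbf q)$ is a configuration, and (a) follows from $j\leqslant k\leqslant r$.

For (b), use primes for the data obtained from $\mathbf q'$. The condition on clocks is inherited. If $r'<r$, then
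$$r'^2+j'\leqslant r'^2+r'<r^2\leqslant r^2+j,$$
so we have a jump.

Otherwise $r'=r$, $k'=k$, and almost all the transitions are restarts (if $\sigma=\#$) or steps (if $\sigma\neq\#$). In both cases (2) gives $|c_i'|\geqslant|c_i|$ for all $i\leqslant k$, so $j'\leqslant j$. If $j'<j$, we again have a jump.

Finally, let $j'=j$. Then the ranks and heights of $\lambda(\mathbf q)$ and $\lambda(\mathbf q')$ agree, and for $\sigma=\#$ we have a restart. For $\sigma\neq\#$, each finite prefix of $c_i$ is a prefix of almost all $c_{i,m}$, and hence of almost all $c'_{i,m}$. So $c_i$ is a prefix of $c_i'$. Likewise, $w_i$ is a prefix of $w_i'$ for $i<j$, and $c_0'(t)=\sigma$. Thus we have a step. ∎

**Lemma 5.** For each $S\in SP(G^*,R_T)$, there is $D\subseteq\Omega$ with $|D|\leqslant|Y|+\aleph_0$ and $S\|G^*\sqsubseteq S_D$.

*Proof:* We first show $S\|G^*\sqsubseteq S_\Omega$. Note that the reachability of $(y,g_m)$ does not depend on $m$. Say that a sequence $\mathbf q$ of finite configurations *matches* $y$ if its clocks are equal, its ranks are bounded, and, for every $m$, the state $(y,g_m)$ is reachable and $(y,g_m)\preceq q_m$ in $R_T$.

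In this situation, admissibility implies that $(y,g_m)$ performs $u^{m+1}$. So does $q_m$, and hence its top has length at least $m$. Thus $\mathbf q$ is regular.

Let $\Psi$ consist of the following pairs, for all $n\in\mathbb N$.

1. $((y,x_0),o)$ for $y\in Y_0$.
2. $((y,x_1),o_{r^2+r})$ whenever $(y,x_1)$ is reachable and $(y,x_1)\preceq z_r$.
3. $((y,g_n),\lambda(\mathbf q))$ whenever $\mathbf q$ matches $y$.
4. $((y,e_n),q)$ for any $y$ and any infinite configuration $q$.

We verify the transfer property. For a pair of type 1, we have $(y,x_0)\preceq z$, so each successor $(y',x_1)$ is simulated by some $z_r$. This gives a pair of type 2.

For a pair of type 2, let $(y,x_1)\xrightarrow{\#}(y',g_n)$. Then $(y,x_1)\xrightarrow{\#}(y',g_m)$ for *every* $m$. So there are configurations $q_m$ with clock $0$ and rank at most $r$ such that $(y',g_m)\preceq q_m$. The sequence $\mathbf q$ matches $y'$, and $o_{r^2+r}\xrightarrow{\#}\lambda(\mathbf q)$ by Lemma 4(a).

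For a pair of type 3, let $(y,g_n)\xrightarrow{\sigma}(y',g_n)$ with $\sigma\in\Sigma_c$. Then $(y,g_m)\xrightarrow{\sigma}(y',g_m)$ for every $m$, so there are transitions $q_m\xrightarrow{\sigma}q_m'$ with $(y',g_m)\preceq q_m'$. Ranks do not increase along transitions, and the new clock is determined by the old clock and $\sigma$. Hence $\mathbf q'$ matches $y'$, and Lemma 4(b) applies.

All remaining transitions are labeled $u$. They are matched by the $u$-loops and lead to pairs of type 4. Thus $S\|G^*\sqsubseteq S_\Omega$.

Now assign to each finite path of $S\|G^*$ from an initial state a matching path of $S_\Omega$ through $\Psi$. Do this by recursion on the length, so that extensions are assigned extensions. There are at most $|Y|+\aleph_0$ paths. Let $D$ be the set of tops occurring in the assigned paths. The pairs of end states of corresponding paths then witness $S\|G^*\sqsubseteq S_D$. ∎

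**Lemma 6.** $S_\Omega\|G^*\sqsubseteq S_D$ iff $D$ is cofinal.

*Proof:* ($\Longleftarrow$) For each $\alpha\in\Omega$, fix $\delta_\alpha\in D$ with $\alpha\unlhd\delta_\alpha$ and a witness $\eta_\alpha$. For an infinite configuration $q=(r,t,c_0,\dots,w_{k-1},\alpha)$, put
$$q^\ell=(r+1,\ t,\ c_0,\dots,w_{k-1},\ \alpha[\ell],\ \eta_\alpha[t],\ \delta_\alpha).$$
This is a state of $S_D$ as soon as $\ell$ is at least $t$ and at least each letter of $\eta_\alpha[t]$. Relate $q$ to all these states $q^\ell$. Also relate $o$ to $o$, and $o_r$ to $o_{r+1}$.

Let $q\xrightarrow{\sigma}q'$ with $\sigma\in\Sigma_c$. Then $q^\ell\xrightarrow{\sigma}(q')^{\ell'}$ holds, by the same clause of Definition 5, for all sufficiently large $\ell'$. For a step, this uses the fact that an infinite top cannot change, so that $\delta_\alpha$ and $\eta_\alpha$ remain the same. The transitions from $o$ and $o_r$ and the $u$-loops are clearly matched. Hence $S_\Omega\sqsubseteq S_D$, and so $S_\Omega\|G^*\sqsubseteq S_D$.

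($\Longrightarrow$) The configurations of rank $0$ in $S_\Omega$ are the tuples $(0,t,\alpha)$. Call a configuration $q$ of $S_D$ *good* if $(p,g_0)\preceq q$ for some such tuple $p$. Since $((0,0,\alpha),g_0)$ is reached by $\#\#$, good configurations exist. Choose one, say $q$, of least rank, together with a corresponding $p$.

Let $\alpha\in\Omega$. In $S_\Omega$ there is a path
$$p\xrightarrow{\#}(0,0,\alpha)\xrightarrow{\alpha(0)}(0,1,\alpha)\xrightarrow{\alpha(1)}(0,2,\alpha)\longrightarrow\cdots,$$
which $g_0$ can follow. Hence $S_D$ has a path $q\xrightarrow{\#}q_0\xrightarrow{\alpha(0)}q_1\xrightarrow{\alpha(1)}\cdots$ of good configurations. By the choice of $q$, this path contains no jump. So all transitions after the first are steps. Consequently, $q_n$ has clock $n$, and all $q_n$ have the same height $k$ and the same top $\delta\in D$.

Along this path, the words $c_i$ increase to infinite words $\gamma_i$, and the words $w_i$ increase to infinite words $\eta_i$. We have $\gamma_0=\alpha$ and $\gamma_k=\delta$. By (5-b) for $q_n$, we have $(\gamma_i[n],\gamma_{i+1}[n],\eta_i[n])\in T$ for all $n$ and all $i<k$. Therefore
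$$\alpha=\gamma_0\unlhd\gamma_1\unlhd\dots\unlhd\gamma_k=\delta,$$
and so $\alpha\unlhd\delta$, as desired. ∎

**Theorem 2.** Let $\unlhd$ be an analytic preorder on $\Omega$, given by $T$. Then $S_D\in MSP(G^*,R_T)$ iff $D$ is cofinal, and
$$\mu(G^*,R_T)+\aleph_0=\mathrm{cf}(\unlhd)+\aleph_0 .$$
In particular, $\mu(G^*,R_T)=\mathrm{cf}(\unlhd)$ whenever one of these cardinals is uncountable.

*Proof:* By Lemmas 3 and 5, $S_\Omega\in MSP(G^*,R_T)$. Hence $S_D$ is maximally permissive iff $S_\Omega\|G^*\sqsubseteq S_D$, and the first assertion follows from Lemma 6. Taking a cofinal $D$ of least size gives $\mu(G^*,R_T)\leqslant\mathrm{cf}(\unlhd)+\aleph_0$.

Conversely, let $S\in MSP(G^*,R_T)$ and take $D$ as in Lemma 5. Then $S_\Omega\|G^*\sqsubseteq S\|G^*\sqsubseteq S_D$. By Lemma 6, $D$ is cofinal, so $\mathrm{cf}(\unlhd)\leqslant|Y|+\aleph_0$. ∎

Hrušák, Rojas-Rebolledo and Zapletal [8] constructed a model of ZFC in which Borel ideals on $\mathbb N$, ordered by inclusion, have uncountably many distinct uncountable cofinalities. Identify $\Omega$ with $\wp(\mathbb N)$. For a Borel ideal $I$, put $\alpha\unlhd\beta$ iff $\alpha\notin I$ or $\alpha\subseteq\beta\in I$. This is a Borel preorder with the same cofinality as $I$, so Theorem 2 yields the following.

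**Corollary 1.** If ZFC is consistent, then it is consistent that $\mu(G^*,R)$ takes uncountably many distinct values as $R$ ranges over countable specifications with a single initial state.

## VI. Finitely Presented Systems

An automaton is *computable* if its states are natural numbers and its states, initial states and transitions are decidable. It is *rational* if its states and initial states form regular sets of words and each relation $\xrightarrow{\sigma}$ is accepted by a finite transducer.

With indices written in unary, $G^*$ is rational. After coding its states by numbers, $R_T$ is computable whenever $T$ is decidable. The next lemma passes from computable specifications to rational ones.

**Lemma 7.** Let $G$ be rational, let $R$ be computable with a single initial state $z_0$, and let $SP(G,R)\neq\emptyset$. Then one can construct a solvable problem $(G',R')$ of rational automata with $\mu(G',R')=\mu(G,R)$.

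*Proof:* Let $v$ be a new uncontrollable event. Obtain $G'$ from $G$ by adding a state $x_v$ and transitions $x\xrightarrow{v}x_v$ for all $x\in X\cup\{x_v\}$.

Take a deterministic Turing machine that, on input $\langle i,\sigma,j\rangle$ with $i,j$ in unary, runs forever iff $i\xrightarrow{\sigma}j$ in $R$. The states of $R'$ are an initial state $\iota$, all words $\langle i,\sigma,j\rangle$, and all instantaneous descriptions of the machine. For all $\sigma'\in\Sigma$ and $l\in\mathbb N$, it has transitions
$$\iota\xrightarrow{\sigma'}\langle z_0,\sigma',l\rangle,\qquad\langle i,\sigma,j\rangle\xrightarrow{\sigma'}\langle j,\sigma',l\rangle .$$
It also has a $v$-loop at $\iota$, a $v$-transition from each triple to the starting description for that input, and a $v$-transition for each move of the machine. Both $G'$ and $R'$ are rational. A triple has an infinite $v$-path iff it is a transition of $R$, and in that case we call it *true*.

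For a supervisor $S$, let $S^+$ be obtained by adding a $v$-loop at every state, and $S^-$ by deleting all $v$-transitions.

If $S\in SP(G,R)$, then $S^+$ is admissible for $G'$. To see that $S^+\|G'\sqsubseteq R'$, relate the initial states to $\iota$, relate $(y,x)$ to each true $\langle i,\sigma,j\rangle$ with $(y,x)\preceq j$, and relate $(y,x_v)$ to each state having an infinite $v$-path.

If $S\in SP(G',R')$, then $S^-$ is admissible for $G$. Every reachable state of $S\|G'$ has an infinite $v$-path, so any triple simulating it is true. Relate a reachable $(y,x)$ to $j$ if it is simulated by a triple ending in $j$, and to $z_0$ if it is simulated by $\iota$. This gives $S^-\|G\sqsubseteq R$.

Finally, $S_1^-\|G\sqsubseteq S$ implies $S_1\|G'\sqsubseteq S^+$, since a state $(y,x_v)$ has only $v$-transitions. Also, $S_1^+\|G'\sqsubseteq S$ implies $S_1\|G\sqsubseteq S^-$. Hence both operations preserve maximal permissiveness. Neither changes the state set. ∎

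We recall some standard facts from [1], [15]. Here $L_\xi$ denotes a level of the constructible hierarchy $L$, and $L_\xi[\alpha]$ its relativization to $\alpha$. A *KP-set* is a transitive model of Kripke–Platek set theory containing $\omega$. (We avoid the usual word "admissible".)

(F1) A lightface $\Sigma^1_1$ relation on $\Omega$ has a representation as in Definition 4 with $T$ decidable. An algorithm for $T$ can be computed from a defining formula.

(F2) The least ordinal $\omega_1^\alpha$ that is not the type of an $\alpha$-computable well-ordering is countable. It is the least $\xi$ for which $L_\xi[\alpha]$ is a KP-set. These ordinals are unbounded in $\omega_1$.

(F3) If a relation in $\alpha,\beta$ is defined by one $\Sigma_1$ formula over the least KP-set containing $\alpha$ and $\beta$, then it is $\Pi^1_1$.

The following two preorders are of a kind familiar in descriptive set theory:
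$$\alpha\unlhd_1\beta\ \text{ iff }\ \omega_1^\alpha\leqslant\omega_1^\beta,\qquad\qquad\alpha\unlhd_2\beta\ \text{ iff }\ \wp(\mathbb N)\cap L_{\omega_1^\alpha}\subseteq L_{\omega_1^\beta}.$$

**Lemma 8.** Both preorders are $\Sigma^1_1$. We have $\mathrm{cf}(\unlhd_1)=\aleph_1$, and $\mathrm{cf}(\unlhd_2)$ is countable iff $\wp(\mathbb N)\cap L$ is countable.

*Proof:* By (F2), $\alpha\unlhd_1\beta$ fails iff there are ordinals $\xi\leqslant\zeta$ such that $L_\xi[\beta]$ is a KP-set and $\zeta$ is isomorphic to an $\alpha$-computable ordering. Similarly, $\alpha\unlhd_2\beta$ fails iff there are such ordinals for which $L_\zeta\setminus L_\xi$ contains a subset of $\mathbb N$. These ordinals, the isomorphism and the levels involved belong to every KP-set containing $\alpha$ and $\beta$, and both conditions are $\Sigma_1$ there. By (F3), both preorders are $\Sigma^1_1$.

The equality $\mathrm{cf}(\unlhd_1)=\aleph_1$ follows from (F2). Every constructible subset of $\mathbb N$ lies in some $L_\xi$ with $\xi<\omega_1$ [9]. So the countable sets $\wp(\mathbb N)\cap L_{\omega_1^\alpha}$ have union $\wp(\mathbb N)\cap L$. If $\unlhd_2$ has a countable cofinal set, this union is countable. Conversely, if the union is countable, then it is included in one $L_{\omega_1^\beta}$, and $\{\beta\}$ is cofinal. ∎

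Combining (F1), Theorem 2 and Lemmas 7 and 8, we obtain the next two corollaries.

**Corollary 2.** There is a solvable problem $(G,R)$ of rational automata with $\mu(G,R)=\aleph_1$.

**Corollary 3.** One can construct transducers presenting a solvable problem $(G,R)$ for which ZFC proves:

> $MSP(G,R)$ contains a countable supervisor iff $\wp(\mathbb N)\cap L$ is countable.

Hence, if ZFC is consistent, it neither proves nor refutes that this problem has a countable maximally permissive supervisor.

For the last assertion, note that $\wp(\mathbb N)\cap L$ is uncountable in $L$, and is countable in a forcing extension that collapses $\aleph_1^L$ [9].

Theorem 2 also settles the complexity of the verification problem discussed in the conclusion of [18], in the case of computable automata.

**Corollary 4.** Given computable automata $G$, $R$ and $S$, deciding whether $S\in MSP(G,R)$ is $\Pi^1_2$-complete. Hardness holds even for $G=G^*$ and $S\in SP(G,R)$.

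*Proof:* For the upper bound, we show that it suffices to compare $S$ with countable supervisors. Suppose that $S'\in SP(G,R)$ and $S'\|G\not\sqsubseteq S$. The complement of $\preceq$ is a least fixpoint. So each pair $(p,y)$ with $p\not\preceq y$, where $p$ is a state of $S'\|G$, has an ordinal stage. It also has a transition $p\xrightarrow{\sigma}p'$ such that every $y\xrightarrow{\sigma}y'$ gives a pair $(p',y')$ of smaller stage. Fix one such transition for each pair.

Start with the supervisor component of an initial state of $S'\|G$ that no initial state of $S$ simulates. Close under the supervisor components of the fixed transitions, for all $x\in X$ and $y\in Y$, and under one successor for each enabled event. This gives a countable restriction $S''\in SP(G,R)$ of $S'$. By induction on stages, $S''\|G\not\sqsubseteq S$.

For countable automata, both "$S'\in SP(G,R)$" and "$S'\|G\sqsubseteq S$" are $\Sigma^1_1$. Thus maximal permissiveness is $\Pi^1_2$.

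For hardness, write a $\Pi^1_2$ set of numbers as $\{n:P_n=\Omega\}$, where the sets $P_n\subseteq\Omega$ are uniformly $\Sigma^1_1$. Let $\alpha^-$ be $\alpha$ without its first letter, and put $\alpha\unlhd\beta$ iff $\alpha=\beta$ or $\alpha^-\in P_n$. This is a $\Sigma^1_1$ preorder, and $D=\{000\cdots\}$ is cofinal iff $P_n=\Omega$. By (F1), algorithms for $R_T$ and $S_D$ can be computed from $n$. Lemma 3 and Theorem 2 complete the reduction. ∎

## VII. Conclusion

We have studied the least number of states of a maximally permissive supervisor for solvable problems with countable plants and specifications. For finitely branching specifications, it is countable or $\mathfrak c$. Without image-finiteness, it can be any uncountable cofinality of an analytic preorder on the Cantor space.

These results limit the representations proposed in [18], since a supervisor whose states are finite words is countable. By Corollary 2, some problems given by finite transducers have no such maximally permissive supervisor. By Corollary 3, for one of these presentations ZFC, if consistent, does not even decide whether a countable one exists.

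We have not shown that every uncountable value of $\mu(G,R)$ is the cofinality of an analytic preorder. We have also not determined all the values for image-finite specifications with infinitely many initial states, which include $\mathfrak d$ and $\mathfrak c$. We end with a question about this remaining case.

*Question:* Is every uncountable cofinality of an analytic preorder equal to $\mu(G,R)$ for some countable $G$ and some countable, image-finite $R$?
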